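# A sharp moment threshold for eigenvalue-based estimation of the dimensionality in sliced inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Nkiet's penalized estimator of the dimensionality is consistent when the regressor has finite second moments. We determine how far this assumption can be weakened, for a regressor of fixed dimension $p\ge3$ satisfying Li's linearity condition and for $H\ge3$ nonrandom slices of equal probability. If $H$ is fixed and the regressor is standardized by its sample covariance, moments of order $4/3$ suffice, and the only penalty rate that achieves this is $n^{-1/2}$. Below $4/3$, no estimator that is built from finitely many sample moments of the slices, and is unaffected by changes of units, can be consistent. On a fixed finite family of laws and along a sequence of sample sizes, all such estimators do asymptotically no better than a blind guess. If $H$ is of order $n^\gamma$ with $0<\gamma<1$, the threshold for estimators based on the standardized eigenvalues is $4/(3-\gamma)$, and the penalty rate attaining it is $\sqrt{H/n}$. For each moment order in $[1,2)$, we find all vanishing penalty rates that give consistency.

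**Keywords** Consistency · Dimensionality · Infinite variance · Lower bound · Sliced inverse regression

## 1 Introduction

Let $X$ be a random vector in $\mathbb R^p$ and $Y$ a real response. The model of Li (1991) is

$$Y=f(b_1'X,\dots,b_K'X,\varepsilon),\tag{1}$$

where $K<p$, the error $\varepsilon$ is independent of $X$, and neither $f$ nor the vectors $b_i$ are known. Sliced inverse regression (SIR) rests on the linearity condition

$$\mathbb E(X\mid b_1'X,\dots,b_K'X)\ \text{ is an affine function of }\ b_1'X,\dots,b_K'X.\tag{2}$$

Under (2), the centered means of $X$ in the slices of the range of $Y$ span a space of dimension $d\le K$. Many estimators of $d$ are available. Li (1991), Schott (1994), Velilla (1998) and Bura and Cook (2001) used sequences of tests. Zhu et al. (2006) and Nkiet (2008) penalized a function of the eigenvalues, and Luo and Li (2016, 2021) added information from the eigenvectors. The asymptotics of SIR with a growing number of slices go back to Hsing and Carroll (1992) and Zhu and Ng (1995). All these works assume at least finite second moments, and Nkiet (2008) showed that these are enough for a fixed slicing. Methods designed for heavier tails, such as that of Luo et al. (2009), transform the regressor and assume that it is elliptical. To our knowledge, second moments remain the weakest assumption under which consistency has been proved with (2) as the only design condition.

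Yet (1), (2) and $d$ make sense as soon as $X$ is integrable. Moreover, Nkiet's theorem allows every penalty rate $n^{-\beta}$ with $0<\beta<1/2$ and leaves the best choice open. We show that the two questions, of the least moment assumption and of the best penalty, have a common answer. For a fixed slicing and a standardized regressor, the least moment order is $4/3$, and it is attained only at the endpoint $\beta=1/2$. Our main result is that this order cannot be lowered by any estimator that uses finitely many slice moments and is invariant under changes of units. We also obtain the threshold for rules based on the standardized eigenvalues when the number of slices grows polynomially.

The closest probabilistic work concerns Student's statistic without a variance. Giné et al. (1997), Griffin (2002) and Chistyakov and Götze (2004) characterized its asymptotic normality, its tightness and its limit laws, and Bentkus et al. (2007) treated the noncentral case. Our problem is different: we must decide when a vanishing and a nonvanishing mean can produce the same law for a whole family of standardized statistics. The construction borrows two known ideas. Bahadur and Savage (1956) changed a mean through an event too rare to be observed, and Dembo and Peres (1994) used small changes of this kind to rule out procedures that are required to work only law by law.

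Section 2 fixes the setting. The consistent penalties are determined in Sect. 3, and the lower bound is stated in Sect. 4. The proofs are collected in Sect. 5.

## 2 Background and motivation

Throughout, $p\ge3$ is fixed. The response has a continuous law, which we take to be uniform on $(0,1)$ after a monotone transformation. The slices are $I_h=((h-1)/H,h/H]$ for $1\le h\le H$. We consider two regimes:

* **(F)** $H\ge3$ is fixed. We put $\gamma=0$ and $D=\min(p,H)-1$.
* **(G)** $H=H_n\asymp n^\gamma$ with $0<\gamma<1$. We put $D=p-1$.

Here $a_n\asymp b_n$ means that $a_n/b_n$ eventually lies between two positive constants.

Let $\mu=\mathbb EX$ and $w(t)=\mathbb E\{(X-\mu)\mathbb I_{\{Y\le t\}}\}$. Let $\mathcal S$ be the span of the vectors $w(t)$, where $t$ runs over the points $h/H$ in (F) and over $[0,1]$ in (G). We put $d=\dim\mathcal S$, so that $d\le D$. When second moments exist, $d$ is the rank of the covariance matrix of the slice means in (F), and of that of $\mathbb E(X\mid Y)$ in (G).

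For $r\ge1$, let $\mathcal P_r$ be the set of laws of $(X,Y)$ such that $\mathbb E\|X\|^r<\infty$, the law of $X$ is not carried by an affine hyperplane, and (1) and (2) hold for some $K<p$. We call such a law *regular* if $X$ has a Lebesgue density and $d$ equals the smallest $K$ for which (1) holds. An estimator is *consistent on* $\mathcal P_r$ if it converges in probability to $d$ under each member of $\mathcal P_r$.

Given independent copies $(X_i,Y_i)_{1\le i\le n}$, let $\widehat n_h$ and $\overline X_h$ be the count and the mean in slice $h$, and let $\overline X$ be the overall mean. Put

$$\widehat\Gamma_n=\sum_{h=1}^H\frac{\widehat n_h}{n}(\overline X_h-\overline X)(\overline X_h-\overline X)',\qquad
\widehat V_n=\frac1n\sum_{i=1}^n(X_i-\overline X)(X_i-\overline X)',$$

and $\widehat T_n=\widehat V_n^{-1/2}\widehat\Gamma_n\widehat V_n^{-1/2}$. Empty slices are omitted, and $\widehat T_n=0$ if $\widehat V_n$ is singular. We write $\lambda_i(M)$ for the $i$th largest eigenvalue of $M$.

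Given numbers $\widehat\lambda_1\ge\dots\ge\widehat\lambda_p$, the penalized estimator is the smallest minimizer of

$$\sum_{i=\ell+1}^p\widehat\lambda_i+k_n(\ell),\qquad \ell\in\{0,\dots,p-1\}.\tag{3}$$

The penalty is nonrandom and has a *rate* $c_n>0$, meaning that

$$c_n\to0,\qquad k_n(\ell)-k_n(\ell-1)\asymp c_n\quad(1\le\ell\le p-1).\tag{4}$$

The *raw* estimator $\widehat d_R$ uses $\widehat\lambda_i=\lambda_i(\widehat\Gamma_n)$. It is the one written in Nkiet (2008), where the covariance matrix is taken to be the identity. The *standardized* estimator $\widehat d_S$ uses $\widehat\lambda_i=\lambda_i(\widehat T_n)$. This is the usual form of SIR when the covariance is unknown, and it does not depend on the coordinates chosen for $X$.

For $1\le r<2$, two scales govern the problem:

$$u_n=H\,n^{2/r-2},\qquad v_n=n^{1-2/r}.$$

Informally, an $r$th moment allows values of size nearly $n^{1/r}$ with probability about $1/n$. If such values are needed to balance the mean of a slice and are absent from the sample, a spurious eigenvalue of size nearly $u_n$ appears. If they are present, they inflate $\widehat V_n$, and a true eigenvalue of $\widehat T_n$ shrinks almost to $v_n$. The two scales meet at

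$$r_*=\frac4{3-\gamma}.$$

## 3 An optimal penalty

The first lemma shows that neither effect can be larger than just described.

**Lemma 1** *Let $1\le r<2$. In either regime, under every law in $\mathcal P_r$:*

(a) *almost surely, $\liminf\lambda_p(\widehat V_n)>0$ and $v_n\lambda_1(\widehat V_n)\to0$;*

(b) *if $d\ge1$, then $\liminf\lambda_d(\widehat\Gamma_n)>0$ almost surely;*

(c) *$\lambda_{d+1}(\widehat\Gamma_n)/u_n\to0$ in probability, and almost surely in* (F).

Together with matching examples, it determines the consistent penalties exactly.

**Theorem 1** *Let $1\le r<2$ and assume* (4). *In either regime:*

(i) *$\widehat d_R$ is consistent on $\mathcal P_r$ if and only if $\liminf c_n/u_n>0$;*

(ii) *$\widehat d_S$ is consistent on $\mathcal P_r$ if and only if $\liminf c_n/u_n>0$ and $\limsup c_n/v_n<\infty$.*

*In* (F), *these conditions give almost sure convergence. In either regime, if the condition for an estimator fails, there is a regular law in $\mathcal P_r$ under which its probability of being correct has lower limit $0$.*

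In (F), the proof of sufficiency uses only the slice labels and the positivity of the slice probabilities. It therefore also covers the arbitrary responses and partitions of Nkiet (2008).

**Corollary 1** *Let $1\le r<2$. Some penalty satisfying* (4) *makes $\widehat d_S$ consistent on $\mathcal P_r$ if and only if $r\ge r_*$. For $r=r_*$, such a penalty does so if and only if*

$$c_n\asymp\sqrt{H/n}.$$

Indeed, $u_n/v_n\asymp n^{4/r-3+\gamma}$, and both scales are of order $\sqrt{H/n}$ at $r_*$.

For fixed $H$ and $c_n=n^{-\beta}$, the condition in (ii) reads

$$\frac2r-1\le\beta\le2-\frac2r.$$

This interval shrinks to the point $1/2$ as $r$ decreases to $4/3$. The condition in (i) is the right-hand inequality alone. Thus the conclusion of Nkiet's theorem for the raw estimator, over its whole range $0<\beta<1/2$, also holds on $\mathcal P_r$ exactly when $r\ge4/3$. By contrast, a rate of BIC type, $c_n=H\log n/n$, fails for every $r<2$.

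## 4 A lower bound

Corollary 1 concerns a single criterion. One might hope to do better with ratios of eigenvalues, with data-driven penalties, or with tests that correct for unequal slice covariances. We consider two classes of estimators, both of which may use an independent randomization.

An estimator is *spectral* if it is a measurable function of $Y_1,\dots,Y_n$ and the eigenvalues of $\widehat T_n$.

In (F), an estimator is an *invariant moment estimator* if it has the following two properties. First, for some fixed $q$, it is a measurable function of $Y_1,\dots,Y_n$ and the power sums

$$\sum_{i:\,Y_i\in I_h}X_i^{\alpha},\qquad 1\le h\le H,\quad \alpha\in\mathbb N^p,\quad 1\le|\alpha|\le q,\tag{5}$$

where $x^\alpha$ is the monomial with multi-index $\alpha$. Second, it is unchanged when each coordinate of the regressor is multiplied by its own positive constant.

In (F), the second class contains the first. It also contains the chi-squared and weighted chi-squared sequential procedures with arbitrary levels, and every other affine invariant rule based on slice counts, means and covariances.

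We write $d_{TV}$ for the total variation distance.

**Theorem 2** *Let $\Phi:[0,\infty)\to[0,\infty)$ be continuous, with $\Phi(t)=o(t^{r_*})$ as $t\to\infty$. In either regime, there are regular laws $P_1,\dots,P_D$ and integers $n_j\to\infty$ with the following properties.*

(i) *Under $P_K$ we have $d=K$, $\mathbb E\Phi(\|X\|)<\infty$, and $\mathbb E\|X\|^r<\infty$ for all $1\le r<r_*$.*

(ii) *For every spectral estimator $\widehat d_n$, and in* (F) *for every invariant moment estimator,*

$$\max_{K,K'}\ d_{TV}\big(\mathcal L_{P_K}(\widehat d_{n_j}),\ \mathcal L_{P_{K'}}(\widehat d_{n_j})\big)\to0.$$

*In particular,*

$$\limsup_{j\to\infty}\ \frac1D\sum_{K=1}^DP_K(\widehat d_{n_j}=K)\le\frac1D.$$

The laws and the sample sizes do not depend on the estimator. The conclusion therefore holds even for a statistician who knows that the true law is one of $P_1,\dots,P_D$. The value $1/D$ is attained by ignoring the data. Since we may take $\Phi(t)=t^{r_*}/\log(e+t)$, the moment assumption in Corollary 1 cannot be relaxed even by a logarithm.

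The next proposition shows what the threshold depends on. Part (iii) adapts the first-moment obstruction of Dembo and Peres (1994) and is included for completeness.

**Proposition 1** *Let $1\le r<2$ and assume* (4). *In either regime:*

(i) *If $nc_n/H\to\infty$ and $c_n=O(v_n)$, then $\widehat d_S$ is consistent under every law in $\mathcal P_r$ for which $X$ is elliptical and* (1) *holds with $K=d$.*

(ii) *Let $s_n(b)=n^{-1}\sum_i|b'(X_i-\overline X)|$, and use in* (3) *the numbers*

$$\widehat\lambda_i=\max_{\dim E=i}\ \min_{b\in E\setminus\{0\}}\frac{b'\widehat\Gamma_nb}{s_n(b)^2},$$

*taken to be $0$ if $\widehat V_n$ is singular. The resulting estimator is affine invariant, and it is consistent on $\mathcal P_r$ if $\liminf c_n/u_n>0$.*

(iii) *No estimator of any kind is consistent on $\mathcal P_1$.*

For fixed $H$, the conditions in (i) and (ii) can be met for every $r>1$. So the order $4/3$ is specific to the linearity condition, and falls to $1$ under ellipticity when $d=K$. Moreover, neither property of an invariant moment estimator can be dropped from Theorem 2. The raw estimator lacks only the second, and the estimator in (ii) lacks only the first.

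## 5 Proofs

A bold letter such as $\mathbf X$ denotes the $n\times p$ matrix whose rows are the corresponding observations. Matrix norms are Frobenius norms, and $e_1,e_2,\dots$ are canonical basis vectors. Let $\Pi_0$ be the orthogonal projector of $\mathbb R^n$ onto the vectors with zero sum. Let $\Pi$ be the orthogonal projector onto those that are also constant on each slice. Then

$$n\widehat\Gamma_n=\mathbf X'\Pi\mathbf X,\qquad n\widehat V_n=\mathbf X'\Pi_0\mathbf X.$$

Chernoff's inequality gives $P(\min_h\widehat n_h<n/(2H))\le He^{-n/(8H)}$, which is summable. Hence, almost surely for large $n$,

$$\min_h\widehat n_h\ge\frac n{2H},\qquad \max_i\Pi_{ii}\le\frac{2H}n.\tag{6}$$

We shall also use the fact that $n\widehat V_n$ dominates the scatter matrix of any subsample about its own mean.

### 5.1 Proof of Lemma 1

We may assume $\mu=0$. Recall the Marcinkiewicz–Zygmund law: if the $\xi_i$ are i.i.d., $\mathbb E|\xi_1|^s<\infty$ with $0<s<2$, and $\mathbb E\xi_1=0$ when $s\ge1$, then $\sum_{i\le n}\xi_i=o(n^{1/s})$ almost surely.

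(a) With $s=r/2$, this law gives

$$\lambda_1(\widehat V_n)\le n^{-1}\sum_i\|X_i\|^2=o(n^{2/r-1}).$$

Next, choose an open ball containing $p+1$ affinely independent points of the support of $X$. The conditional covariance of $X$ in this ball is positive definite. The strong law, applied to the subsample falling in the ball, gives $\liminf\lambda_p(\widehat V_n)>0$.

(b) Choose admissible points $t_1,\dots,t_d$ such that the $w(t_l)$ form a basis of $\mathcal S$. Let $a_l\in\mathbb R^n$ be the indicator of $\{i:Y_i\le\lfloor Ht_l\rfloor/H\}$. It is constant on slices, so

$$\widehat w_l:=n^{-1}\mathbf X'\Pi a_l=n^{-1}\sum_i(X_i-\overline X)\,\mathbb I_{\{Y_i\le\lfloor Ht_l\rfloor/H\}}.$$

This converges almost surely to $w(t_l)$. In (F) there is no rounding. In (G) the effect of rounding is eventually at most $\|\overline X\|+n^{-1}\sum_i\|X_i\|\mathbb I_{\{|Y_i-t_l|\le\eta\}}$, for every $\eta>0$.

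By the Cauchy–Schwarz inequality, $(b'\widehat w_l)^2\le b'\widehat\Gamma_nb$ for all $b$. Thus $\widehat\Gamma_n$ dominates $d^{-1}\sum_l\widehat w_l\widehat w_l'$, whose limit has rank $d$.

(c) Let $b\perp\mathcal S$ and $\xi_i=b'X_i$, and let $h(i)$ be the index of the slice containing $Y_i$. The vectors $\xi_ie_{h(i)}\in\mathbb R^H$ are i.i.d. and centered. Writing $S_n$ for their sum, we get from (6)

$$b'\widehat\Gamma_nb\le2Hn^{-2}\|S_n\|^2.$$

In (F), $\|S_n\|=o(n^{1/r})$ almost surely. In (G), symmetrization and Jensen's inequality give, for every $M>0$,

$$\mathbb E\|S_n\|^r\le2^r\,\mathbb E\Big(\sum_i\xi_i^2\Big)^{r/2}\le2^r\Big\{(nM^2)^{r/2}+n\,\mathbb E\big(|\xi_1|^r\mathbb I_{\{|\xi_1|>M\}}\big)\Big\}.$$

Hence $\mathbb E\|S_n\|^r=o(n)$. In both regimes, $b'\widehat\Gamma_nb/u_n\to0$ in the stated sense. Sum over an orthonormal basis of $\mathcal S^\perp$ and apply the Courant–Fischer formula. ∎

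### 5.2 Construction of the examples

Let $\varphi_1,\varphi_2,\dots$ be the Legendre polynomials on $(0,1)$ of degrees $1,2,\dots$, scaled so that

$$\varphi_1(y)=(2y-1)/4,\qquad \int_0^1\varphi_a^2=\sigma^2:=1/48.$$

In (F), the vectors of slice averages of $\varphi_1,\dots,\varphi_{H-1}$ are linearly independent. Indeed, a polynomial with zero average on $H$ disjoint intervals has at least $H$ roots.

Let $U$ equal $Y$ with probability $1/2$, and otherwise equal a variable uniform on $(-1,0)$. The coin and this variable are independent of each other and of $Y$. Then $\mathbb E(U\mid Y)=\varphi_1(Y)$. Let $N_2,\dots,N_p$ be further independent standard normal variables. For $K\in\{1,\dots,D\}$, we start from

$$X^{(0)}=\big(U,\ \varphi_2(Y)+N_2,\ \dots,\ \varphi_K(Y)+N_K,\ N_{K+1},\ \dots,\ N_p\big)'.$$

We write $X_{[1]}$, $X_{[\le K]}$ and $X_{[>K]}$ for the first coordinate, the first $K$ coordinates and the remaining ones. A *step* replaces $X$ by

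$$X^*=(1-\chi)\{X+R\,g(X_{[1]})\}+\chi AZ.\tag{7}$$

Here $\chi$, $R$ and $Z$ are new independent variables, and:

* $R$ is bounded and centered;
* $g:\mathbb R\to\mathbb R^p$ is bounded and measurable, vanishes outside $(0,1)$, and has its first $K$ coordinates equal to $0$;
* $\chi$ is Bernoulli with parameter $\rho\in[0,1)$;
* $A$ is diagonal with entries at least $1$, and $Z$ is uniform on $O=\{z\in\mathbb R^p:1<|z_a|<2\text{ for all }a\}$.

We call the term $Rg$ a *shift* and the replacement by $AZ$ a *mask*. The *cost* of the step is $\mathbb E\|Rg(U)\|+\rho\|A\|$. A mask sends the first coordinate outside $[-1,1]$, so later shifts do not act on a masked observation. In particular, $\|g(X_{[1]})\|\le\|g(U)\|$.

After finitely many steps, $X$ has moments of all orders, and

$$\mathbb E(X\mid Y)=\theta\,(\varphi_1(Y),\dots,\varphi_K(Y),0,\dots,0)',\tag{8}$$

where $\theta>0$ is the probability that no mask has occurred.

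**Lemma 2** *Let $1=n_0<n_1<\cdots$, and let $X^{(j)}$ be obtained from $X^{(j-1)}$ by a step of cost at most $2^{-j}/n_{j-1}$. Then $X^{(j)}$ converges almost surely to a vector $X$, and the law of $(X,Y)$ is regular with $d=K$. The laws of samples of size $n_j$ from $(X,Y)$ and from $(X^{(j)},Y)$ are at total variation distance at most $2^{-j}$.*

*Proof* The costs are summable. Hence almost surely only finitely many masks occur, and the event $\Omega_0$ that none occurs has probability $\theta>0$. The series $\sum_jR_jg_j(U)$ converges almost surely and in $L^1$. The limit is

$$X=X^{(0)}+\sum_jR_jg_j(U)\ \text{ on }\Omega_0,\qquad X=A_JZ_J\ \text{ off }\Omega_0,$$

where $J$ is the index of the last mask. It is integrable. It has a density, which is positive almost everywhere on the slab $\{|x_1|<1\}$.

Up to a null set, $\Omega_0=\{|X_{[1]}|<1\}$. Given $\Omega_0$, the block $X_{[>K]}$ is a function of $X_{[1]}$ and of variables independent of $(X_{[\le K]},Y)$, and it has conditional mean zero. Given the complement, $X$ is independent of $Y$, and its law is invariant under a change of sign of $X_{[>K]}$. Therefore $Y$ and $X$ are conditionally independent given $X_{[\le K]}$, and $\mathbb E(X_{[>K]}\mid X_{[\le K]})=0$. These statements are (1) and (2) with $b_a=e_a$. Formula (8) remains valid, so $d=K$.

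To see that $K$ is minimal, let $v$ be orthogonal to the vectors $b_a$ of any representation (1). For bounded $\psi$, the function $x\mapsto\mathbb E(\psi(Y)\mid X=x)$ then agrees almost everywhere on the slab with a function that is constant in the direction $v$. On $\{0<x_1<1\}$ we have $Y=x_1$, so $v_1=0$. On $\{-1<x_1<0\}$, the conditional density of $Y$ is proportional to

$$\exp\sum_{a=2}^K\{x_a\varphi_a(y)-\varphi_a(y)^2/2\}.$$

For $\psi=\sum_{a=2}^Kv_a\varphi_a$, the derivative of $\mathbb E(\psi(Y)\mid X=x)$ in the direction $v$ is $\operatorname{Var}(\psi(Y)\mid X=x)$. It must vanish, so $v_2=\dots=v_K=0$. Thus the span of the $b_a$ contains $e_1,\dots,e_K$.

Finally, condition on all variables except $N_{K+1},\dots,N_p$. If some mask occurs, but none after step $j$, then $X=X^{(j)}$. If no mask occurs, the two conditional laws differ by a translation of a standard normal block through $\sum_{i>j}R_ig_i(U)$. Their distance is at most the norm of this vector. The distance between the laws of $(X,Y)$ and $(X^{(j)},Y)$ is therefore at most the total cost of the steps after $j$, which is at most $2^{-j}/n_j$. ∎

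We now describe the shift used at sample size $n$. Let $0<\delta\le1$ and $0<\eta\le1$. For large $n$, define $\psi=(\psi_1,\dots,\psi_p)'$ by

$$\psi_a=\begin{cases}\sigma\sqrt H\,\mathbb I_{I_a}&\text{in (G), if }a>K,\\ \varphi_a&\text{in all other cases.}\end{cases}$$

Put $g_a=2\delta\psi_a$ on $(0,1)$ for $a>K$. Let

$$R=1-\pi^{-1}\mathbb I_B,\qquad P(B)=\pi=\eta H/n.\tag{9}$$

Below, $C$ denotes constants depending only on $p$ and, in (F), on $H$. For $1\le s\le2$ we have $\mathbb E|R|^s\le2\pi^{1-s}$ and $\mathbb E\|g(U)\|^s\le C\delta^sH^{s/2-1}$. Hence

$$\mathbb E\|Rg(U)\|^s\le C\eta^{1-s}\,n^{-1}\big(\delta n/\sqrt H\big)^s.\tag{10}$$

Also $P(g(U)\ne0)\le C/H$. Consequently, in a sample of size $n$,

$$P\big(\text{replacing every }R_i\text{ by }1\text{ changes the sample}\big)\le C\eta.\tag{11}$$

Let $X$ be the result of finitely many steps. Put

$$\Delta=\operatorname{diag}(\underbrace{\delta,\dots,\delta}_{K},1,\dots,1),\qquad G=\Delta\{X+g(X_{[1]})\}.$$

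By (8) and the definition of $U$,

$$\mathbb E(G\mid Y)=\theta\delta\,\psi(Y),\qquad \mathbb E\|G\|^2\le C_X:=2\mathbb E\|X\|^2+C.\tag{12}$$

**Lemma 3** *Fix $X$ as above, and let $\delta=\delta_n$ satisfy $n\delta^2/H\to\infty$. Then $\mathbf G'\Pi\mathbf G/(n\theta^2\delta^2)$ converges in probability to a matrix $\Sigma$ whose leading $2\times2$ block is positive definite. In* (G), *$\Sigma$ is $\sigma^2$ times the identity.*

*Proof* Let $\boldsymbol\psi$ have rows $\psi(Y_i)'$. Given the responses, the rows of $\mathbf G-\theta\delta\boldsymbol\psi$ are independent and centered. By (6) and (12),

$$\|\Pi(\mathbf G-\theta\delta\boldsymbol\psi)\|^2=O_P(H)=o_P(n\delta^2).$$

It remains to find the limit of $\boldsymbol\psi'\Pi\boldsymbol\psi/n$. In (F), it is the covariance matrix of the slice averages of $\varphi_1,\dots,\varphi_p$. Its leading block is positive definite because $H\ge3$.

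In (G), each $\psi_a$ is a fixed polynomial or is constant on slices, so $\|(\Pi_0-\Pi)\boldsymbol\psi\|^2/n=O(H^{-2})$. Moreover,

$$\mathbb E\psi(Y)=O(H^{-1/2}),\qquad \mathbb E\psi(Y)\psi(Y)'=\sigma^2\mathrm{Id}+O(H^{-1/2}),\qquad \mathbb E\|\psi(Y)\|^4=O(H).$$

Since $H/n\to0$, Chebyshev's inequality gives $\boldsymbol\psi'\Pi_0\boldsymbol\psi/n\to\sigma^2\mathrm{Id}$ in probability. ∎

### 5.3 Proof of Theorem 1

The increment of (3) from $\ell-1$ to $\ell$ is

$$k_n(\ell)-k_n(\ell-1)-\widehat\lambda_\ell.\tag{13}$$

*Sufficiency.* By (4) and (13), it is enough that $\widehat\lambda_{d+1}/c_n\to0$ and, if $d\ge1$, that $\widehat\lambda_d/c_n\to\infty$. For $\widehat d_R$ this follows from Lemma 1(b) and (c). For $\widehat d_S$, combine the three parts of that lemma with

$$\frac{\lambda_i(\widehat\Gamma_n)}{\lambda_1(\widehat V_n)}\le\lambda_i(\widehat T_n)\le\frac{\lambda_i(\widehat\Gamma_n)}{\lambda_p(\widehat V_n)}.$$

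In (F), all these limits are almost sure.

*Penalties that are too small.* Suppose that $c_n/u_n\to0$ along a subsequence, to which we restrict $n$. Since $r<2$, we have $H/n=o(u_n)$. We can therefore choose $\delta=\delta_n$ with

$$\max(c_n,H/n)=o(\delta^2),\qquad \delta^2=o(\min(1,u_n)).$$

Take $K=1$. At stage $j$, apply to $X=X^{(j-1)}$ the shift (9) with $\eta=1/j$, and no mask. By (10),

$$\mathbb E\|Rg(U)\|^r\le C\eta^{1-r}(\delta^2/u_n)^{r/2}\to0\qquad(n\to\infty).$$

By (11), except with probability $C/j$ the sample agrees with a sample of $\Delta^{-1}G$. For the latter, $\|\widehat V_n\|=O_P(1)$. Also, by Lemma 3 there is $c>0$ such that, with probability tending to one,

$$b'\widehat\Gamma_nb\ge c\delta^2\|\Delta^{-1}b\|^2\ge c\delta^2\|b\|^2\quad\text{for all }b\in\operatorname{span}(e_1,e_2).$$

Hence $\widehat\lambda_2/c_n\to\infty$ in probability for both estimators. By (13), the probability that either of them equals $1$ on this sample tends to $0$.

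Choose $n=n_j>n_{j-1}$ so large that the cost is at most $2^{-j}/n_{j-1}$, the $L^r$ norm of the regressor increases by at most $2^{-j}$, and each estimator equals $1$ with probability at most $(C+1)/j$ under the new law. By Lemma 2 and Fatou's lemma, the limit law is regular, lies in $\mathcal P_r$ and has $d=1$. Under it, each estimator is correct at sample size $n_j$ with probability tending to $0$.

*Penalties that are too large.* It remains to treat $\widehat d_S$ when $\liminf c_n/u_n>0$ and $c_n/v_n\to\infty$ along a subsequence. Then $H/n=o(c_n)$, and along this subsequence we can choose $\delta$ with

$$\max(v_n,H/n)=o(\delta^2),\qquad \delta^2=o(c_n).$$

Again take $K=1$. At stage $j$ use no shift, and a mask with $\rho=m/n$ and $A=(\sqrt n/\delta)\mathrm{Id}$. Fix $m$ so that, for large $n$, at least $p+1$ observations receive this mask with probability at least $1-1/j$. We have

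$$\rho\|A\|^r=mp^{r/2}(v_n/\delta^2)^{r/2}\to0.$$

The rows that do not receive the new mask have total squared norm $O_P(n)$. There are $O_P(1)$ other rows. Thus (6) gives

$$\|\Pi\mathbf X^*\|^2=O_P(n)+O_P(H/\delta^2)=O_P(n).$$

When at least $p+1$ observations receive the new mask, $n\widehat V_n$ dominates $n/\delta^2$ times the scatter matrix of $p+1$ independent copies of $Z$. This matrix is almost surely positive definite, and its law does not depend on $n$. On that event, therefore, $\lambda_1(\widehat T_n)=O_P(\delta^2)=o_P(c_n)$.

By (13), $P(\widehat d_S=0)\ge1-2/j$ for large $n$ in the subsequence. Choose $n_j$ and pass to the limit as before. ∎

### 5.4 Proof of Theorem 2

We need an elementary case of a known principle on convergence in variation (see Alexandrova et al., 1999).

**Lemma 4** *Let $z$ have a density on an open set $\mathcal O\subset\mathbb R^N$. Let $F(x,\vartheta)\in\mathbb R^s$ be of class $C^1$ for $x\in\mathcal O$ and for $\vartheta$ near $0$ in a Euclidean space. If the derivative of $F(\cdot,0)$ is onto almost everywhere, then the law of $F(z,\vartheta)$ tends in total variation to that of $F(z,0)$ as $\vartheta\to0$.*

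*Proof* The points where the derivative is onto form an open set of full measure. By approximation in $L^1$ and a partition of unity, we may assume that the density is continuous and supported in a small neighborhood of one such point $x_0$. Append $N-s$ coordinates of $x$ to $F$, obtaining a map $\widetilde F$ such that $(x,\vartheta)\mapsto(\widetilde F(x,\vartheta),\vartheta)$ is a diffeomorphism near $(x_0,0)$. By the change of variables formula, the density of $\widetilde F(z,\vartheta)$ tends to that of $\widetilde F(z,0)$ wherever the latter is positive. Scheffé's lemma gives convergence in total variation, which is preserved by projection. ∎

Adding $t^{r_*}/\log(e+t)$ to $\Phi$, we may assume that a finite $\Phi$-moment implies all moments of order below $r_*$.

We construct the $D$ laws simultaneously. Suppose that $j-1$ steps have been made for each $K$, with mask probabilities that do not depend on $K$. Then $\theta$ in (8) does not depend on $K$ either. We take the same $C_X$ in (12) for all $K$.

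For step $j$, put $\eta=1/j$ and use the shift (9) together with a mask, where

$$\delta=(H/n)^{1/4},\qquad \rho=m/n,\qquad A=L\sqrt n\,\Delta^{-1}.$$

The numbers $m\ge1$, $L\ge1$ and $n$ are common to all $K$, and will be chosen in this order.

*The moments.* Our choice of $\delta$ gives

$$\delta n/\sqrt H=\sqrt n/\delta=(n^3/H)^{1/4}\asymp n^{1/r_*}.$$

Fix $m$ and $L$. By (10), both $\mathbb E\|Rg(U)\|^s$ and $\rho\|A\|^s$ are $O(n^{s/r_*-1})$ for $1\le s\le 2$. Taking $s=1$ shows that the cost tends to $0$, so $X^*$ converges in law to $X$. Taking $s=r_*$ shows that $X^*$ is bounded in $L^{r_*}$, so the variables $\Phi(\|X^*\|)$ are uniformly integrable. Hence

$$\mathbb E\Phi(\|X^*\|)\to\mathbb E\Phi(\|X\|)\qquad(n\to\infty).\tag{14}$$

*The rescaled sample.* The estimators under consideration are unchanged when the regressor is multiplied by $A^{-1}$. By (11), except with probability $C\eta$, the rescaled sample agrees with

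$$W_i=\chi_iZ_i+(1-\chi_i)\frac{G_i}{L\sqrt n},\qquad1\le i\le n.$$

Let $\mathcal F$ be the $\sigma$-field generated by all the $(Y_i,\chi_i,G_i)$, and put $\nu=\sum_i\chi_i$. Let $z$ be the $\nu\times p$ matrix of the $Z_i$ with $\chi_i=1$. Given $\mathcal F$, it is uniform on $O^\nu$. Markov's inequality gives $P(\nu>m/\eta)\le\eta$.

Let $M$ denote the following statistic of the sample $(W_i,Y_i)$. In (F), it consists of the responses and the power sums (5) with $q=j$. In (G), it consists of the responses and the eigenvalues of $\widehat T_n$. We claim that $m$ and $L$ can be chosen so that, for all large $n$,

$$\text{the law of }M\text{ is within }4\eta\text{ in total variation of a law that does not depend on }K.\tag{15}$$

*Proof of* (15) *in* (F). Let $Q$ be the number of multi-indices with $1\le|\alpha|\le j$. Let $\nu_h$ count the indices in slice $h$ with $\chi_i=1$. It is binomial with mean $m/H$, so we can choose $m$ such that $P(\min_h\nu_h<Q)\le\eta$ for all large $n$.

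List the rows of $z$ slice by slice, and let $F_0(z)$ be their contribution to the power sums. The map $F_0$ depends only on the counts $\nu_h$. If every $\nu_h\ge Q$, its derivative is onto almost everywhere. To see this, note that the partial derivatives of $x\mapsto(x^\alpha)_\alpha$, taken at all points $x$, span $\mathbb R^Q$. Otherwise some nonzero polynomial without constant term would have zero gradient. Thus $Q$ suitable points in each slice make the derivative onto. A maximal minor is then a nonzero polynomial, and is nonzero almost everywhere.

Write the contribution of the other observations as $t+\vartheta$, where

$$t_{h,\alpha}=\frac{\theta\delta}{L\sqrt n}\sum_{i:\,Y_i\in I_h}(1-\chi_i)\varphi_a(Y_i)\ \text{ if }\alpha=e_a,\qquad t_{h,\alpha}=0\ \text{ if }|\alpha|\ge2.$$

The vector $t$ is the same function of the $(Y_i,\chi_i)$ for every $K$. In (F), the conditional mean in (12) is also the same for every $K$. It follows that

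$$\mathbb E\vartheta_{h,\alpha}^2\le\frac{C_X}{L^2}\quad(|\alpha|=1),\qquad
|\vartheta_{h,\alpha}|\le\Big(\frac1{L^2n}\sum_i\|G_i\|^2\Big)^{|\alpha|/2}\quad(|\alpha|\ge2).$$

Thus the $\mathcal F$-measurable vector $\vartheta$ tends to $0$ in probability as $L\to\infty$, uniformly in $n$ and $K$.

Only finitely many count vectors satisfy $\min_h\nu_h\ge Q$ and $\nu\le m/\eta$. Apply Lemma 4 to $F_0(z)+\vartheta$ for each of them. For large $L$, outside an event of probability $3\eta$, the conditional laws of $F_0(z)+t+\vartheta$ and $F_0(z)+t$ given $\mathcal F$ are within $\eta$. The joint law of the responses and $F_0(z)+t$ does not depend on $K$. This proves (15).

*Proof of* (15) *in* (G). Choose $m$ such that $P(\nu<p)\le\eta$ for large $n$. Write $\mathbf W=\mathbf Jz+\mathbf B$, where the $n\times\nu$ matrix $\mathbf J$ puts the rows of $z$ in their positions, and $\mathbf B$ has rows $(1-\chi_i)G_i'/(L\sqrt n)$. Since $\mathbf J'\mathbf B=0$,

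$$\mathbf W'\Pi_0\mathbf W=z'z+\mathbf B'\mathbf B-n^{-1}(z'\mathbf1+\mathbf B'\mathbf1)(z'\mathbf1+\mathbf B'\mathbf1)'=:z'z+Q_1(z).$$

Here $Q_1$ is a polynomial of degree at most two with values in the symmetric matrices. Its coefficients are $\mathcal F$-measurable. They are $O(\|\mathbf B\|^2+1/n)$, because $\|\mathbf B'\mathbf1\|\le\sqrt n\|\mathbf B\|$. By (12), $\mathbb E\|\mathbf B\|^2\le C_X/L^2$.

Put $\tau=\sigma\theta\delta/L$, which does not depend on $K$. We have

$$\mathbb E\|\mathbf G-L\sqrt n\,\mathbf B\|^2\le mC_X=o(n\delta^2).$$

Since $n\delta^2/H=\sqrt{n/H}\to\infty$, Lemma 3 gives $\mathbf B'\Pi\mathbf B/\tau^2\to\mathrm{Id}$ in probability. For fixed $L$, (6) gives

$$\|\Pi\mathbf J\|^2/\tau^2=O_P\big(H/(n\delta^2)\big)=o_P(1).$$

Therefore

$$\mathbf W'\Pi\mathbf W=\tau^2\{\mathrm{Id}+Q_2(z)\},$$

where $Q_2$ is a polynomial of the same kind as $Q_1$, whose coefficients tend to $0$ in probability as $n\to\infty$.

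Let $\vartheta$ list the coefficients of $Q_1$ and $Q_2$. For a given $\nu$ and small $\vartheta$, the map

$$F(z,\vartheta)=\{\mathrm{Id}+Q_2(z)\}^{-1/2}\{z'z+Q_1(z)\}\{\mathrm{Id}+Q_2(z)\}^{-1/2}$$

is smooth on the bounded set $O^\nu$, and $\widehat T_n$ has the same eigenvalues as $\tau^2F(z,\vartheta)^{-1}$. We have $F(z,0)=z'z$. The derivative of this map is onto the symmetric matrices whenever $z$ has rank $p$, hence almost everywhere if $\nu\ge p$.

Apply Lemma 4 for each $\nu$ with $p\le\nu\le m/\eta$. Take $L$ large, and then $n$ large. Outside an event of probability $3\eta$, the conditional law of the eigenvalues given $\mathcal F$ is then within $\eta$ of that of the eigenvalues of $\tau^2(z'z)^{-1}$. The joint law of the responses and $z$ does not depend on $K$. This proves (15).

*Conclusion.* Choose $n=n_j>n_{j-1}$ so large that, for every $K$, (15) holds, the cost is at most $2^{-j}/n_{j-1}$, and the $\Phi$-moment increases by at most $2^{-j}$. The last requirement can be met by (14). Lemma 2 yields regular limit laws $P_K$ with $d=K$, and Fatou's lemma gives (i).

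Fix an estimator as in (ii). For all large $j$, its value on the sample $(W_i,Y_i)$ is a function of $M$ and of its randomization, and this function is the same for all $K$. By (11), (15) and Lemma 2, its laws under $P_K$ and $P_{K'}$ at sample size $n_j$ are within

$$2\{(C+4)/j+2^{-j}\}$$

of each other. This proves the first assertion of (ii). It follows that

$$\sum_{K=1}^DP_K(\widehat d_{n_j}=K)\le\sum_{K=1}^DP_1(\widehat d_{n_j}=K)+o(1)\le1+o(1).\qquad∎$$

### 5.5 Proof of Proposition 1

(i) We use sign symmetry, as Efron (1969) did for Student's statistic. By affine invariance, we may assume that $X$ is spherical and that $b_a=e_a$. Then $(Y,X_{[>K]})$ and $(Y,-X_{[>K]})$ have the same law.

Let $\mathbf N$ be the data matrix of $X_{[>K]}$, let $P_{\mathbf N}$ be the orthogonal projector onto its column space, and put $\overline\Pi=\Pi+\mathbf1\mathbf1'/n$. When $\widehat V_n$ is nonsingular,

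$$\lambda_{K+1}(\widehat T_n)\le\max_{b\ne0}\frac{\|\Pi\mathbf Nb\|^2}{\|\Pi_0\mathbf Nb\|^2}\le\max_{b\ne0}\frac{\|\overline\Pi\mathbf Nb\|^2}{\|\mathbf Nb\|^2}\le\operatorname{tr}(\overline\Pi P_{\mathbf N}).$$

The middle inequality adds the same nonnegative number to both terms of a ratio that is at most $1$.

Multiplying the rows of $\mathbf N$ by independent random signs does not change its joint law with the responses. The average of the trace over these signs is

$$\sum_i\overline\Pi_{ii}(P_{\mathbf N})_{ii}\le p/\min_h\widehat n_h.$$

By (6), $\lambda_{d+1}(\widehat T_n)=O_P(H/n)=o_P(c_n)$. Lemma 1(a) and (b) give $\lambda_d(\widehat T_n)/c_n\to\infty$, and consistency follows from (13).

(ii) Affine invariance is immediate from the definition. The functions $s_n$ have almost surely bounded Lipschitz constants. By the strong law, they therefore converge uniformly on the unit sphere to $b\mapsto\mathbb E|b'(X-\mu)|$, which is continuous and positive there. So $\widehat\lambda_i$ eventually lies between two fixed positive multiples of $\lambda_i(\widehat\Gamma_n)$, and the proof for $\widehat d_R$ applies.

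(iii) Suppose that $\widehat d_n$ is consistent on $\mathcal P_1$. Use steps (7) with $K=1$ and no masks. At stage $j$, take $g=2\delta\varphi_2e_2$ on $(0,1)$, with $\delta>0$ so small that $2\mathbb E\|g(U)\|\le2^{-j}/n_{j-1}$.

The law of $(X^{(j-1)}+g(U),Y)$ satisfies (1) and (2) with $b_1=e_1$ and $b_2=e_2$. It lies in $\mathcal P_1$ and has $d=2$. Hence there is $n_j>n_{j-1}$ such that, under this law, $\widehat d_{n_j}=2$ with probability at least $1-1/j$.

Complete the step with $R$ as in (9), but with $\pi=1/(jn_j)$. Since $\mathbb E|R|\le2$, the cost satisfies the bound in Lemma 2. Replacing every $R_i$ by $1$ changes a sample of size $n_j$ with probability at most $1/j$. The limit law thus has $d=1$, while $P(\widehat d_{n_j}=2)\to1$ under it. This is a contradiction. ∎
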